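\documentclass[11pt,a4paper,reqno,oneside]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\renewcommand{\proofname}{\textbf{\upshape Proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\inte}{\operatorname{int}}

\begin{document}
\title{A Short Proof of the Existence of Optimal Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Van Goethem's theorem that a lower
semicontinuous functional attains its minimum among the open convex sets of
given volume lying in a bounded set $D\subset\R^N$. For a suitable minimizing
sequence, the optimal domain is the interior of the set of points which belong
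to all but finitely many terms. The only convergence theorem we use is that of
dominated convergence. No compactness theorem for sets or functions, no
separation argument and no bound on inner radii or perimeters is needed.
\end{abstract}

\section{Introduction}

Many shape optimization problems have a solution once the competing domains are
required to be convex. A general statement of this kind is the main theorem of
Van Goethem (see \cite[Theorem 3.1]{VG}): on the open convex subsets of a
bounded set $D$ having a given volume, every functional which is bounded from
below and lower semicontinuous for the Hausdorff distance has a minimizer. In
\cite{VG} this is applied to eigenvalues, to integral functionals and to
Newton's problem. The whole difficulty is to find, for a sequence $(\Om_n)_n$
of admissible domains, a convergent subsequence whose limit is admissible.

There are several ways to do so. In \cite{VG}, a Bonnesen inequality and the
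monotonicity of the perimeter give inner balls of a fixed radius. Following Cox
and Ross (see \cite{CR}), the boundaries are then described by equi-Lipschitz
radial functions, and one concludes by a compact embedding and the continuity
of the volume. Another approach goes through perimeter bounds and compactness
in $BV$ (see \cite{BG} and \cite[Proposition 3.1]{BW}). The shortest proof
known to us applies Blaschke's selection theorem and the continuity of the
volume to the closures of the domains (see \cite[Theorems 1.8.7 and
1.8.20]{Sch}, and \cite[Theorem 4.3]{CG} for a recent existence proof of this
type). Written out in full, it has three parts. First one constructs a compact
convex limit, through the total boundedness and completeness of a space of
sets or through the Arzel\`a--Ascoli theorem. The points of this limit are only
\emph{limits} of points of the $\Om_n$, so one must next show, by a separation
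or cancellation argument, that its interior points do \emph{belong} to the
$\Om_n$. This is what keeps the limit from gaining volume, and its interior
from leaving $D$. Finally one passes from the compact limit back to an open set.

Our point of view is to work from the start with the set $K$ of points which
belong to $\Om_n$ for all large $n$. It is obviously convex and contained in
$D$, and the second part above becomes true by definition. The first part is
replaced by one greedy choice of a subsequence, valid for arbitrary sets, after
which the characteristic functions of the $\Om_n$ can oscillate only on
$\partial K$. Since $\partial K$ is negligible, the volume passes to the limit.
The Hausdorff convergence comes last, and is a consequence of the volume
constraint.

The choice of the subsequence is inspired by the classical selection theorem
for Kuratowski limits (see \cite[\S 29]{Ku}). The two facts on convex sets that
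we use are well known; we credit them below and prove each in a few lines. What
we have not seen elsewhere is the selection of set-theoretic limits in
Lemma~\ref{select} and its use in place of Blaschke's theorem.

\section{Preliminary results}

Let $m>0$ and let $D\subset\R^N$ be any bounded set; it need not be closed or
convex. We fix a number $R>\operatorname{diam}D$. We write $|A|$ for the
Lebesgue measure of $A$, $\chi_A$ for its characteristic function, and $B(r)$
for the open ball with center $0$ and radius $r$. The admissible class is
\[
C_m(D)=\{\Om\subset D:\ \Om \text{ is open and convex},\ |\Om|=m\}.
\]
We assume that it is not empty, as is implicit in \cite{VG}, and we use the
same convergence as there, which is that of the Hausdorff distance.

\begin{defi}\label{conv}
Domains $\Om_n\in C_m(D)$ converge \emph{uniformly} to $\Om\in C_m(D)$ if, for
each $\epsilon>0$, the inclusions
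\[
\Om_n\subset\Om+B(\epsilon)\qquad\text{and}\qquad\Om\subset\Om_n+B(\epsilon)
\]
hold for all large $n$.
\end{defi}

For a sequence of sets, $\liminf A_n$ denotes the set of points lying in $A_n$
for all large $n$, and $\limsup A_n$ the set of points lying in $A_n$ for
infinitely many $n$. Our first lemma makes the former dense in the latter.

\begin{lem}\label{select}
Every sequence $(A_n)_n$ of subsets of $\R^N$ has a subsequence such that
\[
\limsup_{k\to\infty}A_{n_k}\subset\overline{\liminf_{k\to\infty}A_{n_k}}.
\]
\end{lem}

\begin{proof}
Call a set \emph{frequent} if it is contained in $A_n$ for infinitely many $n$.
Let $U_1,U_2,\dots$ be a countable base of open sets and let $F_0=\emptyset$.
If $F_{j-1}\cup\{x\}$ is frequent for some $x\in U_j$, let $F_j$ be one such
set; otherwise let $F_j=F_{j-1}$. All these sets are frequent, so we can choose
$n_1<n_2<\cdots$ with $F_k\subset A_{n_k}$. Since they increase, each of them
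lies in $\liminf A_{n_k}$.

Let $x\in\limsup A_{n_k}$ and let $U_j$ contain $x$. Then $F_{j-1}\cup\{x\}$ is
frequent, so by construction $F_j$ contains a point of $U_j$. Thus every
neighborhood of $x$ meets $\liminf A_{n_k}$.
\end{proof}

The classical selection theorem (see \cite[\S 29]{Ku} or \cite{dlV}) also runs
through a countable base, and keeps at each step sets which \emph{meet} $U_j$.
Here we keep sets which \emph{share a point} of $U_j$. This is why the result
gives information on characteristic functions.

The next lemma is the classical Jordan measurability of a convex set (see for
instance \cite{Sz}). We recall the usual argument by dilation.

\begin{lem}\label{null}
If $K\subset\R^N$ is bounded and convex, then $|\partial K|=0$.
\end{lem}

\begin{proof}
This is clear if $K$ lies in a hyperplane. Otherwise $K$ contains a
nondegenerate simplex, hence a ball, which we may take to be $B(r)$. For
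$0<t<1$, the set $tK+(1-t)B(r)$ is an open subset of $K$ containing
$t\overline K$. Hence $t^N|\overline K|\le|\inte K|$, and we let $t\to1$.
\end{proof}

The last lemma turns closeness in measure into closeness in distance. The
equivalence of these two notions for convex bodies is due to Shephard and
Webster (see \cite{SW}), and explicit inequalities were given by Groemer (see
\cite{Gr}). We need only one direction, in a crude form.

\begin{lem}\label{homot}
Let $A,A'\in C_m(D)$ and $0<t<1$. If $|A\setminus A'|<t^Nm$, then
$A\subset A'+B(tR)$.
\end{lem}

\begin{proof}
Let $x\in A$. The set $x+t(A-x)$ lies in $A$ by convexity and has volume
$t^Nm$, so it contains a point of $A'$. This point is at distance less than
$tR$ from $x$.
\end{proof}

\section{The Existence Result}

We can now prove \cite[Theorem 3.1]{VG}. The lower bound on $J$ assumed there
plays no role, so we leave it out.

\begin{teo}\label{existence}
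Let $D\subset\R^N$ be bounded and let $J:C_m(D)\to\overline\R$ be lower
semicontinuous, that is, $J(\Om)\le\liminf_{n\to\infty}J(\Om_n)$ whenever
$\Om_n\to\Om$ uniformly in $C_m(D)$. Then there is $\Om^\star\in C_m(D)$ with
\[
J(\Om^\star)=\inf_{\Om\in C_m(D)}J(\Om).
\]
\end{teo}

\begin{proof}
Take $\Om_n\in C_m(D)$ with $J(\Om_n)\to\inf J$ in $\overline\R$, pass to the
subsequence given by Lemma~\ref{select}, and set
\[
K=\liminf_{n\to\infty}\Om_n,\qquad \Om^\star=\inte K.
\]
Any two points of $K$ lie in $\Om_n$ for all large $n$, and so does the segment
joining them. Hence $K$ is a convex subset of $D$, and $\Om^\star$ is an open
convex subset of $D$.

A point of $\Om^\star$ belongs to $\Om_n$ for all large $n$, by the definition
of $K$. A point outside $\overline K$ belongs to $\Om_n$ for only finitely many
$n$, by the choice of the subsequence. Thus $\chi_{\Om_n}\to\chi_{\Om^\star}$
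outside $\partial K$, hence almost everywhere by Lemma~\ref{null}. As all the
sets lie in one ball, dominated convergence gives
\begin{equation}\label{L1}
|\Om_n\setminus\Om^\star|+|\Om^\star\setminus\Om_n|\to0 .
\end{equation}
In particular $|\Om^\star|=m$, so $\Om^\star\in C_m(D)$.

For each $t\in(0,1)$, it follows from (\ref{L1}) and Lemma~\ref{homot} that
$\Om_n\subset\Om^\star+B(tR)$ and $\Om^\star\subset\Om_n+B(tR)$ for all large
$n$. So $\Om_n\to\Om^\star$ uniformly, and
$J(\Om^\star)\le\lim_{n\to\infty}J(\Om_n)=\inf J$.
\end{proof}

\begin{rem}
The construction of $\Om^\star$ applies to any sequence in $C_m(D)$, so it
proves that this class is sequentially compact for the uniform convergence.
Applying the theorem to $-J$ shows that upper semicontinuous functionals attain
their maximum.
\end{rem}

\begin{rem}
The constraint $0<c\le|\Om|\le m$, also considered in \cite{VG}, is covered by
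the same proof. It is preserved by (\ref{L1}), and Lemma~\ref{homot} holds for
this class with $t^Nc$ in place of $t^Nm$.
\end{rem}

\begin{rem}
In applications to elliptic equations one also wants each test function on
$\Om^\star$ to be a test function on $\Om_n$ for large $n$. This can be read
off the construction. A compact subset of $\Om^\star$ is covered by finitely
many simplices with vertices in $K$. For large $n$ all these vertices, and
therefore all the simplices, lie in $\Om_n$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BW} S.~Bartels and G.~Wachsmuth, \emph{Numerical approximation of
optimal convex shapes}, arXiv:1810.10735.

\bibitem{BG} G.~Buttazzo and P.~Guasoni, \emph{Shape optimization problems over
classes of convex domains}, J. Convex Anal. \textbf{4} (1997), 343--351.

\bibitem{CR} S.~J.~Cox and M.~Ross, \emph{Extremal eigenvalue problems for
starlike planar domains}, J. Differential Equations \textbf{120} (1995),
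174--197.

\bibitem{CG} G.~Csat\'o and D.~Giovagnoli, \emph{Continuity and monotonicity of
weighted perimeters of convex bodies}, arXiv:2610.11677.

\bibitem{dlV} R.~de la Vega, \emph{The generalized Bolzano--Weierstrass
property revisited}, arXiv:2105.09905.

\bibitem{Gr} H.~Groemer, \emph{On the symmetric difference metric for convex
bodies}, Beitr\"age Algebra Geom. \textbf{41} (2000), 107--114.

\bibitem{Ku} K.~Kuratowski, \emph{Topology}, Vol.~I, Academic Press, New York,
1966.

\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory},
2nd ed., Cambridge University Press, 2014.

\bibitem{SW} G.~C.~Shephard and R.~J.~Webster, \emph{Metrics for sets of convex
bodies}, Mathematika \textbf{12} (1965), 73--88.

\bibitem{Sz} L.~Szab\'o, \emph{A simple proof for the Jordan measurability of
convex sets}, Elem. Math. \textbf{52} (1997), 84--86.

\bibitem{VG} N.~Van Goethem, \emph{Variational problems on classes of convex
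domains}, Commun. Appl. Anal. \textbf{8} (2004), 353--371; arXiv:math/0703734.

\end{thebibliography}
\end{document}
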